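\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\bh}{\mathbf h}
\newcommand{\bc}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}

\title{Counting the Local Minima of the Supervised PageRank Loss:\\ Sharp Exponents and a Transition at Damping Factor $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised PageRank learns the weights of $m_1$ node features and $m_2$ edge features by minimizing a non-convex loss. We ask how many local minima of depth at least $\e$ this loss can have. This number is bounded independently of the graphs, the feature values and the number of queries, and we determine its worst-case growth up to logarithmic factors. In the ball of weights on which the model is trained, it is $\e^{-(m_1+m_2-2)/3}$ for every damping factor $\alpha$. Over all positive weights, it is $\e^{-D}$, where
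$$
D=m_1-1+(m_2-1)\max\Big\{1,\ \frac{\ln 2}{\ln\frac{1}{1-\alpha}}\Big\}.
$$
Thus $D$ equals the number of free parameters when $\alpha\ge1/2$ and exceeds it when $\alpha<1/2$, for any number $m_2\ge2$ of edge features. The main tool is a nearly tight bound on the size of an overlay of tropical decision trees. It also yields a gradient-free method which finds an $\e$-global minimum over all positive weights from $\tO(\e^{-D})$ inexact loss values. This is optimal, up to logarithms, among methods that choose their trial points before seeing the labels.
\end{abstract}

\section{INTRODUCTION}

PageRank~\cite{page} scores the vertices of a graph by the stationary distribution of a random walk with restarts. In its supervised versions~\cite{backstrom,zhukovskii}, the restart and transition probabilities depend on features, whose weights are fitted to assessors' labels. The resulting loss is not convex.

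Bogolubsky et al.~\cite{source} gave two methods for minimizing this loss over a Euclidean ball of positive weights. Their gradient method finds an approximately stationary point. Their gradient-free method finds an approximate minimum if the loss is convex on the ball, an assumption also adopted in~\cite{suvorikova}. Both guarantees are local. Moreover, scale invariance forces a loss which is convex on a ball to be constant there (Lemma~\ref{Lm:convex}). This leaves a basic question open: in how many substantially different local minima can such a method end up?

Counting all local minima says little, since their number grows with the data even for a single neuron~\cite{auer}. We therefore count those separated by barriers of height $\e$. With $m=m_1+m_2$, the worst-case answer, up to logarithmic factors, is the following.
\begin{center}
\begin{tabular}{l|c|c}
 & $\alpha\ge1/2$ & $\alpha<1/2$\\ \hline
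\rule{0pt}{14pt}ball (Theorem~\ref{Th:ball}) & $\e^{-(m-2)/3}$ & $\e^{-(m-2)/3}$\\
\rule{0pt}{14pt}positive orthant (Theorem~\ref{Th:orthant}) & $\e^{-(m-2)}$ & $\e^{-(m_1-1)-(m_2-1)/\log_2\frac1{1-\alpha}}$
\end{tabular}
\end{center}
At the customary value $\alpha=0.15$, each free edge weight contributes about $4.27$ to the last exponent.

We know of no earlier count for this loss. The closest general result is due to Buhovsky et al.~\cite[Theorem 1.12]{buhovsky}, who build on Yomdin's method of local polynomial approximation~\cite{yomdin}. It bounds the number of $\e$-deep minima of a function in the Sobolev space $W^{k,p}$ on a compact $d$-manifold by $O(\e^{-d/k})$, for integer $k>d/p$. The second derivatives of our loss have jumps, so for $d=m-2\ge3$ this gives the exponent $d/2$. We reach the sharp exponent $d/3$ by cutting along a random sample of the jump surfaces. Such cuttings come from computational geometry~\cite{clarkson,haussler}, and a related gain from rarely crossed kinks occurs in the approximation of zonoids~\cite{matousek}.

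In the orthant there is neither compactness nor a uniform Lipschitz constant, so smoothness bounds do not apply. We use the trajectory trees of Kearns, Mansour and Ng~\cite{kearns} (see also~\cite{ng}), which simulate the walk for all parameters at once and give bounds independent of the state space. Counting the hyperplanes that occur in these trees would put $\ln m_2$ in place of $\ln2$ in the formula for $D$, with a threshold at $\alpha=1-1/m_2$. Our main technical contribution, Theorem~\ref{Th:overlay}, removes this loss: a tree of depth $h$, although it has $m_2^h$ leaves, contributes to an overlay essentially as $2^h$ hyperplanes would. Our lower bounds combine one-parameter examples by the product construction of~\cite{auer}.

Sections~\ref{S:model} and~\ref{S:problem} introduce the model and the counting problem. Section~\ref{S:ball} treats the ball. Section~\ref{S:orthant} develops the overlay bound, applies it to the orthant and derives the global method. Section~\ref{S:conclusion} discusses limitations. The longer proofs are in the appendices.

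\section{MODEL DESCRIPTION}\label{S:model}

We use the model of~\cite{source}. Each query $q$ in a finite set $Q$ has a directed graph and a set $U_q$ of seed vertices. Vertices carry feature vectors $\mathbf V^q_i\in\R_+^{m_1}$, and edges carry feature vectors $\mathbf E^q_{il}\in\R_+^{m_2}$. Here $m_1,m_2\ge1$ and $m=m_1+m_2\ge3$. For weights $\vp=(\vp_1,\vp_2)\in\R^m_{++}$, put
$$
[\pi_q^0(\vp)]_i=\frac{\la\vp_1,\mathbf V^q_i\ra}{\sum_{l\in U_q}\la\vp_1,\mathbf V^q_l\ra}\quad(i\in U_q),\qquad
[P_q(\vp)]_{il}=\frac{\la\vp_2,\mathbf E^q_{il}\ra}{\sum_{k:\,i\to k}\la\vp_2,\mathbf E^q_{ik}\ra}\quad(i\to l).
$$
The denominators are assumed non-zero. The row of $P_q$ at a dangling vertex (one without outgoing edges) equals $\pi_q^0$, and all remaining entries are zero. Given a damping factor $\alpha\in(0,1)$, write $\gamma=1-\alpha$. The PageRank vector $\pi_q=\pi_q(\vp)$ solves
\begin{equation}\label{eq:pr}
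\pi_q=\alpha\pi_q^0+\gamma P_q^T\pi_q,\qquad\text{that is,}\qquad \pi_q=\alpha\sum_{k\ge0}\gamma^k(P_q^T)^k\pi_q^0 .
\end{equation}

\section{COUNTING PROBLEM STATEMENT}\label{S:problem}

The labels of query $q$ are encoded by a matrix $A_q$ with at most $r$ rows, one for each judged pair of vertices, and by a vector $b_q$ of margins in $[0,1]$. Each row of $A_q$ has one entry $1$, one entry $-1$ and zeros elsewhere. The loss is
$$
f(\vp)=\frac1{|Q|}\sum_{q\in Q}\big\|(A_q\pi_q(\vp)+b_q)_+\big\|_2^2 .
$$
In~\cite{source} it is minimized over a ball $\Phi=\{\vp:\|\vp-\hat\vp\|_2\le R\}\subset\R^m_{++}$ with $R>0$. Since $t_+^2$ is $4$-Lipschitz for $t\le2$,
\begin{equation}\label{eq:lip}
|f(\vp)-f(\vp')|\le4r\rho(\vp,\vp'),\qquad \rho(\vp,\vp'):=\frac1{|Q|}\sum_{q\in Q}\|\pi_q(\vp)-\pi_q(\vp')\|_1 .
\end{equation}

Rescaling $\vp_1$ or $\vp_2$ does not change the walk. Hence $f$ is a function of the vector $u=u(\vp)\in\R_{++}^{m-2}$ of \emph{ratios}, obtained by dividing each of the two blocks by its last coordinate. Convexity in $u$ near a minimum is possible, but convexity in $\vp$ holds only trivially.

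\begin{Lm}\label{Lm:convex}
If $f$ is convex on $\Phi$, then it is constant on $\Phi$.
\end{Lm}
\begin{proof}
The function $f$ is continuously differentiable. Let $\vp$ and $\lambda\vp$, $\lambda\ne1$, be interior points of $\Phi$. As $f$ is constant on rays, its supporting affine function at $\vp$ also touches it at $\lambda\vp$. So $\nabla f(\lambda\vp)=\nabla f(\vp)$. Scale invariance gives $\nabla f(\lambda\vp)=\nabla f(\vp)/\lambda$, and therefore $\nabla f(\vp)=0$.
\end{proof}

Let $X$ be $\Phi$ or $\R^m_{++}$. Call $\vp,\vp'\in X$ \emph{$\e$-separated} if every continuous path between them in $X$ contains a point where
$$
f\ge\max\{f(\vp),f(\vp')\}+\e .
$$
The largest number of pairwise $\e$-separated points counts the minima of depth at least $\e$, as in zero-dimensional persistent homology. Let $W(X,\e)$ be the supremum of this number over all finite query sets, graphs, features, labels and margins, for given $m_1,m_2,\alpha$ and $r\ge1$. It is not evident that this supremum is finite.

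Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $m_1,m_2,\alpha,r$ and, in statements about the ball, on $\hat\vp$ and $R$. The accuracy $\e$ is smaller than such a constant, and $\tO$ hides a factor $C\ln^C(1/\e)$.

\section{LOCAL MINIMA IN A BALL}\label{S:ball}

\begin{Th}\label{Th:ball}
For every $\alpha\in(0,1)$ and every ball $\Phi\subset\R^m_{++}$,
$$
c\,\e^{-(m-2)/3}\le W(\Phi,\e)\le\tO\big(\e^{-(m-2)/3}\big).
$$
The lower bound is attained by local minima of an instance in which each query has at most five vertices and one judged pair.
\end{Th}

The number $3$ has a simple origin. On $\Phi$ the PageRank vectors are analytic, uniformly over all graphs. We cut the set of ratios into $\tO(\delta^{-(m-2)})$ pieces of diameter $O(\delta)$, such that only a $\delta$-fraction of the hinges $(\cdot)_+$ differ in sign between any two points of a piece. Each such hinge contributes $O(\delta^2)$. So on each piece $f$ is within $O(\delta^3)$ of a polynomial of logarithmic degree. Appendix~\ref{A:ball} contains the proof.

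\section{LOCAL MINIMA IN THE ORTHANT}\label{S:orthant}

\subsection{GENERAL FRAMEWORK}

In this subsection $d\ge1$ is arbitrary, $x\in\R^d$, and $x_0:=0$. A \emph{test} is a vector $(a_0,\dots,a_d)$ with entries in $\R\cup\{-\infty\}$, at least one of them finite. Its outcome at $x$ is the least index $j$ maximizing $x_j+a_j$. The outcomes are thus the sectors of a tropical hyperplane~\cite{develin}.

A \emph{tropical decision tree} of depth $h$ is a complete $(d+1)$-ary tree of depth $h$ with a test at each internal node. A point $x$ descends to a leaf by following the outcomes. The \emph{overlay} of several trees is the partition of $\R^d$ into cells of points that reach the same leaf in every tree.

\begin{Th}\label{Th:overlay}
The overlay of tropical decision trees in $\R^d$ of depths $h_1,\dots,h_n\le H$ has at most
$$
(H+2)^{C_d}\Big(1+\sum_{i=1}^n2^{h_i}\Big)^d
$$
cells, where $C_d$ depends only on $d$.
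\end{Th}

Consider $d$ trees of depth $h$. The arrangement of all their hyperplanes has $O((d+1)^{dh})$ cells. Applying the count for tropical arrangements~\cite{develin} level by level gives $\binom{2d}{d}^h$. Theorem~\ref{Th:overlay} gives $2^{dh}$ times a polynomial in $h$. The base $2^d$ is optimal, as binary searches on the $d$ coordinates show.

The proof is in Appendix~\ref{A:overlay}. It charges each cell to a vertex. A tree that supplies $k$ of the $d$ equations of this vertex branches at most $k+1$ ways on the flat defined by the other equations. The difficulty is that the allocation of equations to trees changes as the trees are shortened. We handle it by shortening them in random order.

\subsection{SOLVING THE COUNTING PROBLEM}

A step of the walk from vertex $i$ can be taken in two stages. Put $S_i=\sum_{l:\,i\to l}\mathbf E^q_{il}$. First choose a feature $j$ with probability proportional to $[\vp_2]_j[S_i]_j$. Then move to $l$ with probability $[\mathbf E^q_{il}]_j/[S_i]_j$. The second stage does not involve $\vp$. The first is realized by taking
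\begin{equation}\label{eq:race}
j=\arg\max_j\ [\vp_2]_j[S_i]_j/\xi_j ,
\end{equation}
where the $\xi_j$ are independent standard exponential variables. In the logarithms of the ratios, \eqref{eq:race} is a test in dimension $m_2-1$.

A \emph{trajectory tree} has nodes marked by vertices. A node marked $i$ receives the test~\eqref{eq:race}, and the mark of its $j$-th child is drawn by the second stage (arbitrarily if $[S_i]_j=0$). Fresh randomness is used at each node. A node marked by a dangling vertex, or by an extra symbol $\dagger$, receives a fixed test, and its children are marked $\dagger$. The same construction with $\vp_1$ and $\sum_{i\in U_q}\mathbf V_i^q$ gives a \emph{restart tree} of depth one in dimension $m_1-1$, which samples $\pi^0_q(\vp)$.

\begin{algorithm}[h]
\caption{Random partition of the orthant}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} graphs and features (no labels), accuracy $\e$.
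\STATE Put $\eta=\alpha\e/8$ and $n=\lceil C\eta^{-1}\ln(1/\eta)\rceil$. Let $H$ be the least integer with $\gamma^{H+1}\le\eta$.
\FOR{$i=1,\dots,n$}
\STATE Draw $q\in Q$ uniformly and $\tau\ge0$ with $\Pr[\tau=k]=\alpha\gamma^k$. Put $h_i=\min\{\tau,H\}$.
\STATE Draw a restart tree for $q$ and, from each of its $m_1$ leaf marks, a trajectory tree of depth $h_i$.
\ENDFOR
\STATE {\bfseries Output:} the cells of vectors $\vp\in\R^m_{++}$ that reach the same leaf in every tree.
\end{algorithmic}
\end{algorithm}

Put
$$
\kappa=\frac{\ln2}{\ln(1/\gamma)},\qquad D=m_1-1+(m_2-1)\max\{1,\kappa\}.
$$

\begin{Th}\label{Th:partition}
With probability at least $3/4$, Algorithm~\ref{alg} partitions $\R^m_{++}$ into $\tO(\e^{-D})$ convex cones, each of diameter at most $\e$ with respect to $\rho$.
\end{Th}

\begin{Th}\label{Th:orthant}
For every $\alpha\in(0,1)$,
$$
c\,\e^{-D}\le W(\R^m_{++},\e)\le\tO(\e^{-D}).
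$$
The lower bound is attained by local minima of an instance with one judged pair per query.
\end{Th}

Both theorems are proved in Appendix~\ref{A:orthant}. The transition reflects two ways of creating minima along one ratio. Doubling the number of queries doubles their number and halves their depth. Adding a step to the walk doubles their number and multiplies their depth by $1-\alpha$. The upper bound shows that no joint use of several features does essentially better than the better of these two.

\subsection{SOLVING THE LEARNING PROBLEM}

Fix the graphs and features. Call a list of weight vectors \emph{$\e$-complete} if, for every choice of labels and margins, it contains a vector $\vp$ with $f(\vp)\le\inf_{\R^m_{++}}f+\e$.

\begin{Th}\label{Th:list}
Run Algorithm~\ref{alg} with accuracy $\e/(4r)$ and take one point from each cell. With probability at least $3/4$, this is an $\e$-complete list of size $\tO(\e^{-D})$. For some graphs and features, every $\e$-complete list has at least $c\,\e^{-D}$ elements.
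\end{Th}

The proof is in Appendix~\ref{A:list}. To minimize the loss, evaluate it on the list with error at most $\e$, for example by the inexact oracle of~\cite[Lemma 1]{source}, and return the best point. This point is $3\e$-optimal over the whole orthant. The method needs no radius, Lipschitz constant or starting point. Each cell is specified by $\tO(1/\e)$ test outcomes, so depth-first search lists the cells by solving $\tO(\e^{-D-1})$ linear feasibility problems in $m$ variables.

\section{DISCUSSIONS AND CONCLUSIONS}\label{S:conclusion}

The ball was introduced in~\cite{source} to keep the denominators away from zero. Our results show that it also simplifies the landscape. It divides the exponent of the number of deep minima by at least three, and removes its dependence on the damping factor. Without the ball, this exponent grows like $(m_2-1)\ln2/\alpha$ as $\alpha\to0$.

These are worst-case statements for a fixed number of features. We have not optimized the constants or the powers of the logarithm, and the global method is not practical for large $m$. The examples for the orthant use feature ratios that are exponential in a power of $1/\e$. Finally, the lower bound of Theorem~\ref{Th:list} does not cover methods that adapt their trial points to the labels.

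\appendix

\section{Proofs for Section~\ref{S:ball}}\label{A:ball}

\subsection{Auxiliary results}

We use two published facts.

\medskip\noindent\textbf{Net theorem}~\cite{haussler,blumer}. Let a family of events, jointly Borel in the sample point and finitely many real parameters, cut out at most $G$ subsets from any $2n$ points, where $n\ge8/\eta$. Then $n$ independent samples meet every event of the family of probability greater than $\eta$, except with probability at most $2G\,2^{-\eta n/2}$.

\medskip\noindent\textbf{Sign bound}~\cite{pollack}. Any $k\ge1$ polynomials of degree at most $\Delta\ge1$ on $\R^d$ realize at most $(C_d\Delta k)^d$ sign vectors in $\{-,0,+\}^k$.

\medskip
All our examples use the margin $b=\gamma^2/2$. Fix one ratio $u_j$. A \emph{switch} with threshold $\theta>0$ is a pair of edges leaving a vertex, if $u_j$ belongs to $\vp_2$, or a pair of seeds, if $u_j$ belongs to $\vp_1$. One member has the coordinate vector of the numerator of $u_j$ as its feature vector. The other has $\theta$ times the coordinate vector of the denominator. These \emph{outcomes} $1$ and $0$ are chosen with probabilities
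$$
z=\frac{u_j}{u_j+\theta}\qquad\text{and}\qquad1-z .
$$
Probabilities independent of $\vp$ are obtained from mutually proportional feature vectors. A \emph{sink} is a vertex whose only outgoing edge is a loop. Suppose that the walk without restarts can first enter a sink only at time $k$, and does so with probability $p$. By~\eqref{eq:pr}, the PageRank of the sink is then $\gamma^kp$.

\begin{Lm}\label{Lm:gadget}
For every threshold and every affine function $\ell$ with $|\ell(0)|,|\ell(1)|\le b$, some query with at most five vertices and one judged pair has hinge argument $\ell(z)$, and hence loss $\ell(z)_+^2$.
\end{Lm}
\begin{proof}
Start the walk with the switch. From outcome $i\in\{0,1\}$, move to the sinks $v_\pm$ with probabilities $(1\pm\beta_i)/2$. The sinks are entered at time $k=1$ for a seed switch and $k=2$ for an edge switch. Take $\beta_i=(\ell(i)-b)/\gamma^k\in[-1,0]$. Then $[\pi]_{v_+}-[\pi]_{v_-}+b=\ell(z)$.
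\end{proof}

A \emph{basin of depth $\zeta>0$} of a function of one variable is a compact interval at both ends of which the function exceeds its minimum over the interval by at least $\zeta$.

\begin{Lm}\label{Lm:product}
Suppose that for each $j=1,\dots,m-2$ some instance has a loss $f_j(u_j)$ with $n_j$ basins of depth $(m-2)\e$ having disjoint interiors. Then some instance has $\prod_jn_j$ pairwise $\e$-separated local minima, one over each product of basins.
\end{Lm}
\begin{proof}
Replicate queries so that the instances have equally many, and take their union. Its loss is $\frac1{m-2}\sum_jf_j(u_j)$. In each product of basins choose a minimizer. On the boundary of this box the loss is larger by at least $\e$. A path between two chosen points meets the boundaries of both boxes.
\end{proof}

\subsection{The upper bound in Theorem~\ref{Th:ball}}

In this subsection $d=m-2$.

\emph{Step 1: passing to ratios.} Let $\Omega=u(\Phi)$, a compact subset of $\R^d_{++}$. Split $u=(u^{(1)},u^{(2)})$ into its blocks. The fiber of $\Phi$ over $u$ is the intersection of $\Phi$ with the plane spanned by $((u^{(1)},1),0)$ and $(0,(u^{(2)},1))$. For $u\in\Omega$ it is convex and contains the orthogonal projection of $\hat\vp$ onto this plane, which is continuous in $u$. Hence paths in $\Omega$ lift to paths in $\Phi$ with prescribed endpoints and the same loss values. It suffices to count separated points in $\Omega$.

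Let $\vartheta_t\in[0,\pi/2)$ be the angle between $(u^{(t)},1)$ and $\hat\vp_t$. Then $\Omega$ is given by $\sum_{t=1}^2\|\hat\vp_t\|_2^2\sin^2\vartheta_t\le R^2$. Where equality holds, some $\vartheta_t$ is positive, so the left side has non-zero gradient. Clearing denominators gives $\Omega=\{u>0:p_0(u)\ge0\}$, where $p_0$ has degree at most four and $\nabla p_0\neq0$ at its positive zeros.

\emph{Step 2: polynomial approximation.} Fix a compact box $K\subset\R^d_{++}$ with $\Omega$ in its interior. Let $u\in K$, and let $\tilde u\in\mathbb C^d$ satisfy $|\tilde u_j/u_j-1|\le\alpha/4$ for all $j$. Passing from $u$ to $\tilde u$ changes each linear form with non-negative coefficients by a relative amount at most $\alpha/4$. So the entries of $\pi^0_q$ and $P_q$ grow in modulus by a factor at most $\frac{4+\alpha}{4-\alpha}<1/\gamma$. By the series~\eqref{eq:pr}, $\pi_q$ is holomorphic with $\|\pi_q\|_1\le C$ in a fixed complex neighborhood of $K$.

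Write $f=|Q|^{-1}\sum_{s\in\mathcal S}(g_s)_+^2$, where $|\mathcal S|\le r|Q|$. The hinge arguments $g_s$ are uniformly bounded in that neighborhood, and hence uniformly Lipschitz on $K$. Let $\delta>0$ be small. Truncating their tensor Chebyshev series gives polynomials $p_s$ of degree at most $\Delta=\lceil C\ln(1/\delta)\rceil$ with $|p_s-g_s|<\delta^3$ on $K$.

Take also $O(1/\delta)$ grid polynomials $u_j-t$ whose zero sets cut $K$ into boxes with sides less than $\delta$. By Sard's theorem, a small change of the constant terms of the grid polynomials and of the $p_s$, $s\in\mathcal S$, ensures the following \emph{transversality}: at each point of $\R^d_{++}$, those of our polynomials that vanish, including $p_0$, have linearly independent gradients.

\emph{Step 3: cutting.} Apply the net theorem to the uniform distribution on $\mathcal S$ and the sets $\{s:\operatorname{sign}p_s(u)\ne\operatorname{sign}p_s(u')\}$. By the sign bound, $G\le(C\Delta n)^{2d}$. We obtain $O(\delta^{-1}\ln(1/\delta))$ of the $p_s$ such that any two points with the same signs on them have different signs on at most $\delta|\mathcal S|$ of all the $p_s$. Let $\mathcal P$ consist of these polynomials, the grid polynomials and $p_0$.

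For $\sigma\in\{\pm1\}^{\mathcal P}$ with $\sigma_{p_0}=1$, put $Y_\sigma=\{u>0:\sigma_pp(u)\ge0\text{ for all }p\in\mathcal P\}$. These compact sets cover $\Omega$. By transversality, the points where all inequalities are strict are dense in $Y_\sigma$. In each non-empty $Y_\sigma$ fix such a point $u_\sigma$, and put
$$
F_\sigma=\frac1{|Q|}\sum_{s:\,p_s(u_\sigma)>0}p_s^2 .
$$
Let $u$ be another strict point of $Y_\sigma$. If $p_s$ has the same sign at $u$ and $u_\sigma$, its contribution to $F_\sigma(u)$ is exactly $p_s(u)_+^2/|Q|$. Otherwise $|p_s(u)|\le|p_s(u)-p_s(u_\sigma)|\le C\delta$, and this happens for at most $\delta r|Q|$ indices. By continuity,
\begin{equation}\label{eq:approx}
|f-F_\sigma|\le C_1\delta^3\quad\text{on }Y_\sigma .
\end{equation}
For $I\subset\mathcal P$, the common positive zeros of $I$ form a manifold $Z_I$, which is empty if $|I|>d$. Add a small generic linear function to $F_\sigma$, so that it is a Morse function on every $Z_I$. This preserves~\eqref{eq:approx} after increasing $C_1$.

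\emph{Step 4: counting.} Choose $\delta$ with $3C_1\delta^3=\e$, and consider pairwise $\e$-separated points. For each such point $u$, choose $\sigma$ with $u\in Y_\sigma$. The component of $Y_\sigma\cap\{F_\sigma\le F_\sigma(u)\}$ containing $u$ is compact and semialgebraic, hence path-connected. Let $y$ minimize $F_\sigma$ on it. As there are finitely many components, $y$ is a local minimum of $F_\sigma$ on $Y_\sigma$.

Two points $u,u'$ with the same pair $(\sigma,y)$ would be joined by a path along which $f\le\max\{f(u),f(u')\}+2C_1\delta^3$. So the pairs are distinct, and it remains to count them.

The sign vector of $\mathcal P$ at $y$ has at most $(C\Delta|\mathcal P|)^d$ values. It determines the set $I$ of vanishing polynomials and leaves at most $2^d$ choices of $\sigma$. Given these, $y$ is a non-degenerate critical point of $F_\sigma$ on $Z_I$. With its Lagrange multipliers, it is a non-singular solution of a square system of at most $2d$ equations of degree at most $2\Delta$. B\'ezout's theorem leaves at most $(2\Delta)^{2d}$ choices. The total is $\tO(\delta^{-d})=\tO(\e^{-d/3})$. \qed

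\subsection{The lower bound in Theorem~\ref{Th:ball}}

Fix a ratio $u_j$, and let $\hat u=u(\hat\vp)$. Switches with thresholds $\hat u_j$ and $\hat u_j/3$ have probabilities $z$ and $w=3z/(1+2z)$. The function $\psi=-w^2$ has $\psi''(z)=18(4z-1)/(1+2z)^4$, so $\psi''(1/2)>1$. We build a sum of hinges that oscillates around $\psi$.

Put $L=1+\max_{[1/2,1]}|\psi'''|$. Fix $\omega>0$ so small that $7L\omega\le1/2$, that $\psi''\ge1$ on $J=[1/2,1/2+\omega]$, and that all $u$ with $u_j/(u_j+\hat u_j)\in J$ for every $j$ lie in $u(\Phi)$. Let $\delta=\omega/n$ and $t_k=1/2+k\delta$ for $0\le k\le n$. Let $S$ be a quadratic spline on $J$ whose derivative linearly interpolates the values
$$
S'(t_k)=\psi'(t_k)+(-1)^kL\delta^2 .
$$
Then $S'-\psi'$ is within $L\delta^2/8$ of a triangular wave of amplitude $L\delta^2$. For $0<k<n$, the increment of $S-\psi$ over $[t_k-\delta/2,t_k+\delta/2]$ therefore has sign $(-1)^k$ and modulus at least $3L\delta^3/8$. So $S-\psi$ has $\lfloor(n-1)/2\rfloor$ basins of depth $cn^{-3}$ with disjoint interiors.

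The jump $s_k$ of $S''$ at $t_k$ satisfies $|s_k|\le5L\delta$. The function
$$
T(z)=S(z)-\sum_{k=1}^{n-1}\frac{|s_k|}2\big(\operatorname{sign}(s_k)(z-t_k)\big)_+^2
$$
has no jumps in its second derivative, so it is a quadratic polynomial on $J$. On the first subinterval we find $T''\ge1-2L\delta-5L\omega\ge1/2$. Also $T''$ and $|T'(1/2)|$ are bounded independently of $n$. Up to an additive constant, therefore, $T=\beta(z-t)_+^2+\beta(t-z)_+^2$ with $0<\beta\le C$ and $|t|\le C$.

For a small constant $c_0$, Lemma~\ref{Lm:gadget} provides queries with losses
$$
c_0w^2,\qquad c_0\beta(z-t)_+^2,\qquad c_0\beta(t-z)_+^2,\qquad \frac{c_0n|s_k|}2\big(\operatorname{sign}(s_k)(z-t_k)\big)_+^2 .
$$
Take $n$ copies of each of the first three, and one copy of the last for each $k$. On $J$ the average loss is $\frac{c_0n}{4n-1}(S-\psi)$ plus a constant. Lemma~\ref{Lm:product} with $n=\lfloor c\,\e^{-1/3}\rfloor$ completes the proof. \qed

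\section{Proofs for Section~\ref{S:orthant}}\label{A:orthant}

\subsection{Proof of Theorem~\ref{Th:overlay}}\label{A:overlay}

In this proof, constants depend only on $d$.

\emph{Generic trees.} Call a family of trees \emph{generic} if all entries of all its tests are finite and linearly independent over $\mathbb Q$. Choose a point in each cell of the overlay and subtract from it a small positive multiple of $(1,2,\dots,d)$. Its outcomes do not change, and all maximizers become unique. These outcomes survive replacing $-\infty$ by a very negative number and slightly perturbing all entries. So we may assume that the family is generic.

For a node $v$, let $X_v$ be the closed polyhedron of points at which every branch on the path to $v$ is a maximizer of its test. A tuple $(v_1,\dots,v_n)$, with one node from each tree, is \emph{consistent} if $\bigcap_iX_{v_i}\ne\emptyset$. For an integer vector $\bh$ not exceeding the depths of the trees, let $N(\bh)$ count the consistent tuples with $v_i$ at depth $(h_i)_+$. At the full depths, $N$ bounds the number of cells. It is non-decreasing in $\bh$, and
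\begin{equation}\label{eq:trivial}
1\le N(\bh)\le(d+1)^{\sum_i(h_i)_+}.
\end{equation}

\emph{Certificates.} The polyhedron $X_v$ is defined by inequalities $x_j-x_l\le a_l-a_j$. Keep the strongest one for each ordered pair $(j,l)$, and call the corresponding hyperplanes the \emph{walls} of $v$. There are at most $d(d+1)$ of them. Fix a box $B$ meeting all the non-empty intersections $\bigcap_iX_{v_i}$. Choose its $2d$ bounds so that they and the entries of the tests are jointly independent over $\mathbb Q$. Its facet hyperplanes are also called walls.

A \emph{certificate} of a tuple is a set of $d$ linearly independent walls, of $B$ or of the $v_i$, whose common point lies in $\bigcap_iX_{v_i}$. Every consistent tuple has one, given by a vertex of $B\cap\bigcap_iX_{v_i}$. The \emph{type} of a certificate is $\bc=(c_1,\dots,c_n)$, where $c_i$ is the number of its walls taken from $v_i$. Thus $\sum_ic_i\le d$. Let $N_{\bc}(\bh)$ count the tuples that have a certificate of type $\bc$.

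\begin{Lm}\label{Lm:restrict}
Let $F$ be the intersection of $d-d'$ independent walls, none of which belongs to a tree in a subfamily $I$. Restricted to $F$, the trees of $I$ form a generic family in dimension $d'$. In particular, each of their tests has only $d'+1$ branches that can be maximizers on $F$.
\end{Lm}
\begin{proof}
Each wall fixes a difference $x_j-x_l$. The pairs $\{j,l\}$ form a forest on $\{0,\dots,d\}$ with $d'+1$ components. On $F$ we have $x_j=y_G+o_j$ for $j$ in the component $G$. Here $y_G=0$ for the component of $0$, the other $y_G$ are free coordinates, and the $o_j$ are integer combinations of the constants of the walls. For a test $a$ of a tree in $I$, the numbers $a_j+o_j$, $j\in G$, are distinct by independence. Only the index of the largest one can be a maximizer on $F$. These largest numbers are the entries of the restricted test. Over all tests in $I$ they remain independent over $\mathbb Q$.
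\end{proof}

\begin{Lm}\label{Lm:equal}
For $n\le d$ generic trees and $h\ge0$, we have $N(h\one)\le(h+2)^C2^{dh}$.
\end{Lm}
\begin{proof}
\emph{Step 1: shortening one tree.} Let $e_i$ be the $i$-th coordinate vector. For all $\bh$, $\bc$, $i$ and integers $k\ge0$,
\begin{equation}\label{eq:shorten}
N_{\bc}(\bh)\le C(c_i+1)^kN(\bh-ke_i).
\end{equation}
Indeed, replace $v_i$ by its ancestor at depth $(h_i-k)_+$. The new tuple is consistent. Given it, there are at most $C$ choices for the $d-c_i$ walls of the certificate that do not come from $v_i$. They define a flat of dimension $c_i$ which meets $X_{v_i}$. By Lemma~\ref{Lm:restrict}, at most $(c_i+1)^k$ descendants of the ancestor qualify as $v_i$.

\emph{Step 2: fewer than $d$ trees.} We claim that
\begin{equation}\label{eq:fewer}
N(h\one)\le C\big(\tfrac45\,2^d\big)^h\qquad\text{if }n<d .
\end{equation}
We may assume $n,h\ge1$. Every type satisfies $\prod_i(c_i+1)\le\frac34 2^d$. For if all $c_i\le1$, the product is at most $2^{d-1}$. Otherwise use $t+1\le2^t$ for integers $t\ge0$, and $t+1\le\frac342^t$ for $t\ge2$.

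Put $\Psi=\ln N$ and $\lambda=\ln(\frac342^d)$. At each $\bh$, some type has $N_{\bc}(\bh)\ge N(\bh)/C$. Apply~\eqref{eq:shorten} to this type for every $i$, take logarithms and average:
\begin{equation}\label{eq:drift}
\Psi(\bh)\le\frac1n\sum_{i=1}^n\Psi(\bh-ke_i)+\frac{k\lambda+C}n .
\end{equation}
The type no longer appears in this inequality. Take $k=\lceil\sqrt h\rceil$. Starting from $h\one$, make $nk$ independent steps, each subtracting $ke_i$ for a uniformly random $i$. Let $\bh'$ be the endpoint. The number of times an index is chosen has mean $k$ and variance at most $k$. Since $k^2\ge h$, this gives $\E(h'_i)_+\le k^{3/2}$. By~\eqref{eq:drift} and~\eqref{eq:trivial},
$$
\Psi(h\one)\le k(k\lambda+C)+\E\Psi(\bh')\le\lambda h+Ch^{3/4},
$$
which implies~\eqref{eq:fewer}.

\emph{Step 3: exactly $d$ trees.} Let $\bh\le h\one$ with $h\ge1$. A type $\bc\ne\one$ has $c_l=0$ for some $l$. Inequality~\eqref{eq:shorten} with $i=l$ and $k=h$ removes tree $l$, and then~\eqref{eq:fewer} gives $N_{\bc}(\bh)\le C(\frac452^d)^h$. Using~\eqref{eq:shorten} for the type $\one$ as well, we obtain, for every $i$ and $k$,
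$$
N(\bh)\le C2^kN(\bh-ke_i)+C\big(\tfrac45\,2^d\big)^h .
$$
Apply this successively for $i=1,\dots,d$, starting from $h\one$, with $k=\lceil h/(4d)\rceil$. For $\nu(h)=2^{-dh}N(h\one)$ the result is
$$
\nu(h)\le C\nu(h-k)+C2^{dk}\big(\tfrac45\big)^h\le C\nu(h-k)+C,
$$
because $2^{1/4}\cdot\frac45<1$. The recursion reaches $\nu(0)=1$ after $O(\ln(h+2))$ rounds. Hence $\nu(h)\le(h+2)^C$.
\end{proof}

\emph{Arbitrary families.} Now let $n$ and the depths be arbitrary, and fix a type $\bc$. Number the trees with $c_i\ge1$ as $1,\dots,s$, so that $h_1\ge\dots\ge h_s$. Then $s\le d$. Put $d_t=c_1+\dots+c_t\ge t$. Put also $h_t^-=h_{t+1}$ for $t<s$, and $h_s^-=0$. We reveal a tuple and its certificate in stages.

First choose the walls taken from $B$, in at most $C$ ways. Then run through $t=s,\dots,1$. At the start of stage $t$, we know the walls taken from $B$ and from trees $t+1,\dots,s$. They define a flat of dimension $d_t$ through the point of the certificate. We also know the ancestors of $v_1,\dots,v_t$ at depth $h_t^-$. By Lemma~\ref{Lm:restrict}, their subtrees restrict to $t\le d_t$ generic trees on the flat. The ancestors at depth $h_t$ form a consistent tuple there. By Lemma~\ref{Lm:equal}, they can be chosen in at most $(H+2)^C2^{d_t(h_t-h_t^-)}$ ways. This determines $v_t$, and we choose its $c_t$ walls in at most $C$ ways.

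After the last stage the point of the certificate is known. By Lemma~\ref{Lm:restrict} with $d'=0$, it determines the nodes of all trees with $c_i=0$. Since $\sum_td_t(h_t-h_t^-)=\sum_ic_ih_i$, we conclude that
$$
N(\bh)\le(H+2)^C\sum_{\bc:\ \sum_ic_i\le d}\ \prod_i2^{c_ih_i}\le(H+2)^C\Big(1+\sum_i2^{h_i}\Big)^d .
$$
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{Th:partition}}

Each outcome of a test is described by homogeneous linear inequalities in $\vp$, strict or not. So the cells are convex cones.

\emph{Diameter.} Call the trees drawn in one round of Algorithm~\ref{alg} a \emph{scenario}. It \emph{distinguishes} $\vp$ and $\vp'$ if they reach different leaves in one of its trees. Let $\mu(\vp,\vp')$ be the probability of this event.

Let $\bar P_q$ be $P_q$ with the rows of dangling vertices set to zero, and put $y_q=\alpha\sum_k\gamma^k(\bar P_q^T)^k\pi_q^0$. By~\eqref{eq:pr}, $(I-\gamma\bar P_q^T)\pi_q$ is a positive multiple of $\pi_q^0$. Hence $\pi_q=y_q/\|y_q\|_1$. As $\|y_q\|_1\ge\alpha$,
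$$
\|\pi_q(\vp)-\pi_q(\vp')\|_1\le\frac2\alpha\|y_q(\vp)-y_q(\vp')\|_1 .
$$
Follow $\vp$ through the restart tree, and then for $\tau$ steps through the selected trajectory tree, extended beyond depth $H$ if necessary. Given $q$, the final mark is the vertex $i$ with probability $[y_q(\vp)]_i$, and is $\dagger$ otherwise. The final marks of $\vp$ and $\vp'$ agree unless $\tau>H$ or the scenario distinguishes them. The coupling inequality now gives
\begin{equation}\label{eq:coupling}
\rho(\vp,\vp')\le\frac4\alpha\big(\mu(\vp,\vp')+\gamma^{H+1}\big).
\end{equation}

By Theorem~\ref{Th:overlay}, applied to each block of weights, any $2n$ scenarios produce at most $(n/\eta)^{C'}$ cells, since $H=O(\ln(1/\eta))$. Which of them distinguish a pair depends only on the two cells of the pair. So the net theorem applies with $G=(n/\eta)^{2C'}$. If the constant in the definition of $n$ is large enough, then with probability at least $7/8$ all pairs lying in a common cell have $\mu\le\eta$. By~\eqref{eq:coupling}, they have $\rho\le8\eta/\alpha=\e$.

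\emph{Number of cells.} Each cell is the product of a cell of the restart trees and a cell of the trajectory trees. By Theorem~\ref{Th:overlay}, there are at most
\begin{equation}\label{eq:cells}
C\,n^{m_1-1}(H+2)^C\Big(1+m_1\sum_{i=1}^n2^{h_i}\Big)^{m_2-1}
\end{equation}
of them. The choice of $H$ gives $\eta<\gamma^H\le\eta/\gamma$, so $2^H=\gamma^{-\kappa H}\le\eta^{-\kappa}$. Therefore
$$
\E\,2^{h_i}\le\sum_{k=0}^H(2\gamma)^k\le(H+1)\max\{1,(2\gamma)^H\}\le(H+1)\max\{1,\eta^{1-\kappa}/\gamma\}.
$$
By Markov's inequality, $\sum_i2^{h_i}=\tO(\e^{-\max\{1,\kappa\}})$ with probability at least $7/8$. Then~\eqref{eq:cells} is $\tO(\e^{-D})$. \qed

\subsection{Proof of Theorem~\ref{Th:orthant}}

Take a partition from Theorem~\ref{Th:partition} with accuracy $\e/(8r)$. By~\eqref{eq:lip}, the loss varies by at most $\e/2$ on each cell. A cell is convex, so it cannot contain two $\e$-separated points. This proves the upper bound.

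For the lower bound we use two constructions for a single ratio $u_j$. In both, $M$ is chosen large after the other parameters. At $u_j=M^{i+1/2}$, the probability $z_k$ of a switch with threshold $M^k$ tends, as $M\to\infty$, to $1$ if $k\le i$ and to $0$ otherwise.

\emph{Many queries (any ratio).} By Lemma~\ref{Lm:gadget}, take $2n$ queries, the $k$-th having loss $b^2(1-z_k)^2$ for odd $k$ and $b^2z_k^2$ for even $k$. At $u_j=M^{i+1/2}$, $0\le i\le2n$, the sum of the losses tends to $nb^2$ for even $i$ and to $(n-1)b^2$ for odd $i$. So the average has $n$ basins of depth $b^2/(4n)$. This gives $c/\e$ basins of depth $(m-2)\e$.

\emph{One long walk (an edge ratio).} Take a complete binary search tree of depth $h$ whose root is the only seed. Its internal vertices are switches with thresholds $M,\dots,M^{2^h-1}$ from left to right, and outcome $1$ leads to the right. Number the leaves $0,\dots,2^h-1$. At $u_j=M^{i+1/2}$, the walk without restarts reaches leaf $i$ with probability tending to one. Connect the even leaves to a sink $v_+$ and the odd leaves to a sink $v_-$. If $\gamma^{h+1}\le b$, the loss $([\pi]_{v_+}-[\pi]_{v_-}+b)_+^2$ at this point tends to $(b+(-1)^i\gamma^{h+1})^2$. So there are $2^{h-1}-1$ basins of depth $2b\gamma^{h+1}$. The largest $h$ with $2b\gamma^{h+1}\ge(m-2)\e$ gives $c\,\e^{-\kappa}$ basins.

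Use the first construction for the $m_1-1$ node ratios, and the better of the two for the $m_2-1$ edge ratios. Lemma~\ref{Lm:product} gives $c\,\e^{-D}$ pairwise $\e$-separated local minima. \qed

\subsection{Proof of Theorem~\ref{Th:list}}\label{A:list}

The first statement follows from Theorem~\ref{Th:partition} and~\eqref{eq:lip}.

For the second, we construct for each ratio $u_j$ fixed graphs, several labelings indexed by $i$, and pairwise disjoint sets $G_i\subset(0,\infty)$. Under labeling $i$, the loss outside $G_i$ will exceed its infimum by more than $(m-2)\e$. Combine the instances as in Lemma~\ref{Lm:product}. An $\e$-complete list must then have a point over every product of these sets. It suffices to obtain $c/\e$ labelings for any ratio, and $c\,\e^{-\kappa}$ for an edge ratio.

For any ratio, take $n$ queries from Lemma~\ref{Lm:gadget} with thresholds $M^k$ and $\ell(z)=2bz$. Then $[\pi]_{v_+}-[\pi]_{v_-}=b(2z_k-1)$. The two orders of the judged pair give the losses $4b^2z_k^2$ and $4b^2(1-z_k)^2$. For $0<i<n$, labeling $i$ uses the first order when $k>i$ and the second when $k\le i$. Its infimum tends to zero as $M\to\infty$. Outside $G_i=(M^i,M^{i+1})$ we have $z_i\le1/2$ or $z_{i+1}\ge1/2$, so the loss is at least $b^2/n$. Take $n=\lfloor c/\e\rfloor$.

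For an edge ratio, take the search tree above with $\gamma^h\le b/2$. Make its leaves sinks, and add one unreachable sink. Labeling $i$ prefers leaf $i$ to the unreachable vertex. Its loss is $(b-\gamma^hp_i(u_j))^2$, where $p_i$ is the probability that the walk without restarts reaches leaf $i$. The sets $G_i=\{p_i>1/2\}$ are disjoint. Outside $G_i$ the loss is at least $(b-\gamma^h/2)^2$, while its infimum tends to $(b-\gamma^h)^2$. For large $M$ the gap exceeds $b\gamma^h/2$. The largest $h$ with $b\gamma^h/2\ge(m-2)\e$ gives $2^h\ge c\,\e^{-\kappa}$ labelings. \qed

\end{document}
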